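\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\smallskip}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\G{\mathcal{G}}
\def\bx{\mathbf{x}}
\def\bw{\mathbf{w}}
\def\bz{\mathbf{z}}
\def\bg{\mathbf{g}}
\def\bu{\mathbf{u}}

\begin{document}

\title{Diameters, cuts and the imbalance of influence\\ in time-varying directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence rate of the subgradient-push method involves two parameters of the
sequence of communication graphs, an imbalance of influence $\delta$ and a consensus
speed $\lambda$. Nedi\'c and Olshevsky asked how they depend on properties of the
graphs such as diameters and smallest cuts. We determine the worst case. Suppose there
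are $n$ nodes and, at every step, every directed cut has at least $k$ edges. Up to
polynomial factors, the largest value of $1/\delta$ is $(n-k)!/k!$ for $k\le n/2$, and
the largest value of $1/(1-\lambda)$ is $\lfloor (n-k)/2\rfloor!/k!$ for $k\le n/3$.
Above these thresholds the respective values are polynomial. If the graphs are also
balanced, both values become $n^{\Theta(\min\{n,\,n^2/k^2\})}$, again up to polynomial
factors. All the lower bounds are attained with diameter two. We also treat vertex cuts
and, for general directed graphs, connectivity over windows of $B$ steps. In particular,
for $B$-strongly-connected sequences and stepsize $1/\sqrt t$, the network constant in
the $O(\ln t/\sqrt t)$ rate can be lowered from $n^{2nB}$ to $(n!)^B$ and no further,
up to a factor $n^{O(B)}$.
\end{abstract}

\section{Introduction}

We study how the shape of a directed, time-varying network limits the speed at which its
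nodes can minimize a sum of privately known convex functions. The basic protocol for this
task is the subgradient-push of Nedi\'c and Olshevsky \cite{NO}, which is built on the
push-sum averaging scheme \cite{KDG}. Its error after $t$ steps is $O(\ln t/\sqrt t)$,
with a constant proportional to $1/(\delta(1-\lambda))$. Here $\delta$ is the smallest
weight that push-sum ever leaves at a node, and $\lambda$ is the rate at which the network
forgets its initial state.

If the union of the graphs over each window of $B$ steps is strongly connected, the bounds
of \cite{NO} on $1/\delta$ and $1/(1-\lambda)$ are both essentially $n^{nB}$. For regular
graphs they are polynomial. That paper closes by asking what happens in between, and it
names the diameters and the smallest cuts as the properties to examine. For a fixed graph,
a small diameter is enough: diameter two gives $\delta\ge1/n$. The same bound holds for a
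fixed graph that is balanced, meaning that the in-degree of each node equals its
out-degree.

We give the worst-case answer for time-varying graphs. The diameter turns out to be
irrelevant, since all our lower bounds have diameter two. Edge cuts help very little:
with $0.49n$ edges across every cut at every step, $1/\delta$ can still be
$n^{\Omega(n)}$, and the method really is slowed by such a factor. Balance alone does not
prevent $1/\delta=n^{\Omega(n)}$ either. However, balance and large cuts help when they
occur together. For balanced graphs whose cuts have at least $k$ edges, the exponent of
$n$ remains of order $n$ until $k$ reaches $\sqrt n$, and then falls like $(n/k)^2$. Our
lower bounds concern the equal-splitting weights used in \cite{NO}. They are not lower
bounds for all distributed algorithms.

Later work on push-sum methods has improved the dependence on $t$ \cite{LL} and obtained
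geometric rates under stronger assumptions on the functions \cite{NOS}; see \cite{NOR}
for a survey. For fixed directed graphs, \cite{LHXY} proves lower bounds in terms of a
spectral gap and an imbalance parameter, and shows that the imbalance can be $2^{n-1}$
while the gap is constant. The paper \cite{WHAY} shows that time variation can destroy
the linear speedup of stochastic push-pull. For lazy walks on connected undirected graphs
with a common stationary distribution, polynomial bounds appear in \cite{SZ}.

The results nearest to ours are examples of slow random walks and slow consensus. The
rotating star of Avin, Kouck\'y and Lotker \cite{AKL} has diameter two and an exponential
cover time. Two such stars are used in \cite{OT13} to obtain a consensus time of at least
$2^{n/2}/8$, a result credited there to Cao, Spielman and Morse. An example that is not
polynomial in $n$ and $B$ is given in \cite{OT11}. Factorially small stationary
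probabilities on fixed directed graphs are known from \cite{ACP}, so the factorial lower
bound on $1/\delta$ is not new when $B=1$ and neither cuts nor diameter are constrained.
Our constructions borrow the rotation of roles from \cite{AKL}. The new difficulty is to
keep a node starved of weight while it has many in-neighbors and, in the balanced case,
while every edge leaving a set is matched by one entering it. We are not aware of earlier
matching bounds in terms of cut sizes.

Section~\ref{sec:results} recalls the method and states our theorems.
Section~\ref{sec:upper} proves the upper bounds on the imbalance, and
Section~\ref{sec:conveyor} constructs the slow sequences. Section~\ref{sec:optim} derives
a convergence rate that involves only $\delta$ and completes the proofs.
Section~\ref{sec:concl} lists some open questions.

\noindent\textbf{Notation}: Vectors in the decision space $\R^d$ are in boldface. We write
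$A'$ for the transpose of $A$, $\1$ for the all-ones vector, $e_i$ for the $i$th unit
vector and $\|\cdot\|$ for the Euclidean norm. Graphs have no loops or parallel edges, but
may contain two opposite edges. Throughout, $n\ge3$.

\section{Problem, Algorithm and Main Results}\label{sec:results}

The nodes $1,\dots,n$ wish to minimize $F(\bz)=\sum_if_i(\bz)$ over $\R^d$. Each $f_i$ is
convex, with subgradients of norm at most $L_i$, and $L=\sum_iL_i>0$. We assume that $F$
has a minimizer $\bz^*$.

At time $t\ge0$ messages travel along the edges of a directed graph $G(t)$. The
neighborhoods $N_i^{\rm in}(t)$ and $N_i^{\rm out}(t)$ include $i$ itself, and
$d_i(t)=|N_i^{\rm out}(t)|$. A \emph{window} is a set of times $\{qB,\dots,(q+1)B-1\}$,
and its \emph{window graph} is the union of the graphs at those times.

For integers $B\ge1$ and $1\le\kappa\le k\le n-1$, let $\G(n,B,k,\kappa)$ be the class of
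sequences in which every window graph
\begin{itemize}
\item has at least $k$ edges from each nonempty proper subset of the nodes to its
complement, and
\item remains strongly connected when fewer than $\kappa$ nodes are deleted.
\end{itemize}
Thus $\G(n,B,1,1)$ is the class of $B$-strongly-connected sequences studied in \cite{NO}.
We say that a sequence \emph{has diameter two} if every window graph has diameter at most
two. When $B=1$, all of these are conditions on each individual graph.

\subsection{The subgradient-push method and its parameters}

Let $A_{ij}(t)=1/d_j(t)$ for $j\in N_i^{\rm in}(t)$ and $A_{ij}(t)=0$ otherwise. Starting
from $y_i(0)=1$ and arbitrary $\bx_i(0)$, the method computes
\begin{align*}
\bw_i(t+1)&=\sum_jA_{ij}(t)\bx_j(t), &
y_i(t+1)&=\sum_jA_{ij}(t)y_j(t),\\
\bz_i(t+1)&=\bw_i(t+1)/y_i(t+1), &
\bx_i(t+1)&=\bw_i(t+1)-\alpha(t+1)\bg_i(t+1),
\end{align*}
where $\bg_i(t)$ is a subgradient of $f_i$ at $\bz_i(t)$. As in \cite[Theorem 2]{NO}, we
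always take $\alpha(t)=1/\sqrt t$ and evaluate the averages
\[
\widetilde\bz_i(t)=\frac{\sum_{s=1}^t\alpha(s)\bz_i(s)}{\sum_{s=1}^t\alpha(s)}.
\]

Write $A(t:s)=A(t)\cdots A(s)$. Following \cite[Corollary 2]{NO}, we set
\[
\delta=\inf_{t\ge0}\min_i\,[A(t:0)\1]_i,
\]
and we let $\lambda$ be the infimum of the numbers in $(0,1)$ for which there are
stochastic vectors $\phi(t)$ with
\begin{equation}\label{eq:lambda}
|[A(t:s)]_{ij}-\phi_i(t)|\le4\lambda^{t-s}\qquad\text{for all $i,j$ and $t\ge s\ge0$.}
\end{equation}
Note that $\sum_iy_i(t)=n$, $\delta\le1$, and $y_i(t)\ge\delta$ for all $i$ and $t$.

A poor value of $\delta$ does not by itself show that the method performs poorly, so we
need one more definition. A sequence is \emph{$\Gamma$-slow} if there are a node $o$ and a
problem with $d=1$, $L=3$ and $\bx_i(0)=\bz^*=0$ for all $i$, such that
\[
F(\widetilde\bz_o(t))-F(\bz^*)\ge\Gamma\,\frac{\ln t}{\sqrt t}
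\qquad\text{whenever }(nB)^6\le t\le\Gamma.
\]

\subsection{Our results}

Let $\Pi(x)$ be the product of those terms of the progression $k,k+\kappa,k+2\kappa,\dots$
that do not exceed $x$, the empty product being $1$. Put
\[
P_1=\Pi(n-k),\qquad P_2=\Pi\Big(\frac{n-k}{2}\Big).
\]
The first theorem identifies the worst values of both parameters up to a factor $n^{O(B)}$.

\begin{theorem}\label{thm:general}
Let $B\ge1$ and $1\le\kappa\le k\le n-1$.
\begin{enumerate}
\item[(a)] Every sequence in $\G(n,B,k,\kappa)$ satisfies
\[
\frac1\delta\le(n^3P_1)^B,\qquad\frac1{1-\lambda}\le(n^7P_2)^B.
\]
\item[(b)] Let $\Gamma=(P_1/n^{14})^B$. The class contains a sequence of diameter two that
has $1/\delta\ge\Gamma$ and is $\Gamma$-slow.
\item[(c)] The class contains a sequence of diameter two with
$1/(1-\lambda)\ge(P_2/n^{14})^B$.
\end{enumerate}
\end{theorem}

Consider $B=\kappa=1$. Then $P_1=(n-k)!/(k-1)!$ for $k\le n/2$, and
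$P_2=\lfloor(n-k)/2\rfloor!/(k-1)!$ for $k\le n/3$. Hence $1/\delta$ is polynomially
bounded on the class exactly when $k\ge n/2-O(1)$, and $1/(1-\lambda)$ exactly when
$k\ge n/3-O(1)$. For $k=\lfloor0.49n\rfloor$, consensus is therefore always reached in
polynomial time, yet the sequence can be $n^{\Omega(n)}$-slow. Vertex cuts are far more
effective than edge cuts, since they divide the number of factors in $P_1$ and $P_2$ by
about $\kappa$.

The second theorem shows that balanced graphs obey a different law.

\begin{theorem}\label{thm:balanced}
Let $1\le\kappa\le k\le n-1$ and
\[
Q=\min\Big\{\frac n\kappa,\ \frac{n^2}{k^2}\Big\}.
\]
Consider the sequences in $\G(n,1,k,\kappa)$ all of whose graphs are balanced.
\begin{enumerate}
\item[(a)] For every such sequence, $1/\delta$ and $1/(1-\lambda)$ are at most $n^{340Q}$.
\item[(b)] Let $\Gamma=n^{Q/10^4-9}$. Some such sequence has diameter two, is
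$\Gamma$-slow, and has both $1/\delta\ge\Gamma$ and $1/(1-\lambda)\ge\Gamma$.
\end{enumerate}
\end{theorem}

We have not optimized the numerical constants. For $\kappa=1$ and $k\approx\epsilon n$
with $\epsilon$ small and fixed, the worst case is a polynomial in $n$ whose degree is of
order $1/\epsilon^2$. Without balance it is $n^{\Theta(n)}$.

The slow sequences above are matched by a convergence rate in which $\lambda$ does not
appear.

\begin{theorem}\label{thm:rate}
For every $B$-strongly-connected sequence, every node $i$ and every $t\ge1$,
\[
F(\widetilde\bz_i(t))-F(\bz^*)\le
\frac{2\sum_j\|\bx_j(0)-\bz^*\|^2}{\sqrt t}
+\frac{10\,n^3B^2L^2\,(1+\ln(t+B))}{\delta\sqrt t}.
\]
\end{theorem}

To see what this says about the rate in \cite{NO}, restrict attention to problems with
$L\le3$ and $\|\bx_j(0)-\bz^*\|\le1$ for all $j$. Let $C^*$ be the least constant such
that the error is at most $C^*(1+\ln t)/\sqrt t$ at all nodes, for all $t\ge1$ and all
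sequences in $\G(n,B,k,\kappa)$. The first step alone shows that $C^*\ge1$, which covers
the case where the time interval in the definition of slowness is empty.
Theorems~\ref{thm:general} and~\ref{thm:rate} then give
\[
C^*=P_1^B\cdot n^{\pm O(B)}.
\]
Under the assumptions of \cite{NO}, this is $(n!)^Bn^{\pm O(B)}$.

We will often use a random walk $X_t$ that moves at time $t$ from its current node $j$ to
a uniformly chosen element of $N_j^{\rm out}(t)$. For this walk,
\[
[A(t:s)]_{ij}=\Pr(X_{t+1}=i\mid X_s=j).
\]

\section{Upper Bounds on the Imbalance of Influence}\label{sec:upper}

The main result of this section is the following lemma, which requires no connectivity.

\begin{lemma}\label{lem:balanced}
Suppose that every $G(t)$ is balanced and that $d_i(t)\ge k+1$ for all $i$ and $t$, where
$k\ge1$. Then $\delta\ge n^{-320n^2/k^2}$.
\end{lemma}

We follow the influence of all nodes on one fixed node, backwards in time, and watch the
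set of nodes whose influence is large. A node can sink below the rest of this set only by
sending about $k$ edges out of it. Balance forces as many edges back in, and about $n$
returning edges bring in at least one new member. A node that sinks for $n/k$ steps has
therefore paid for its own replacement.

To turn this into a potential function, put
\[
K=\frac k{32},\qquad\Lambda=\Big(\frac{8n}k+2\Big)\ln n,\qquad\varepsilon=e^{-\Lambda},
\]
and let $\psi(x)$ equal $0$ for $x\le\varepsilon$, $\Lambda+\ln x$ for
$\varepsilon\le x\le1$, and $\Lambda$ for $x\ge1$. For a nonzero vector $p\ge0$ in $\R^n$,
call $q>0$ \emph{admissible} if $\varepsilon q\le\max_ip_i$, and define
\[
\Phi(p)=\max_{q\ \text{admissible}}\Big\{K\ln q+\sum_i\psi(p_i/q)\Big\}.
\]
The maximum is attained, because the expression is continuous and tends to $-\infty$ as
$q\to0$.

\begin{lemma}\label{lem:potential}
Let $A$ be the matrix of a balanced graph with all $d_i\ge k+1$. Then
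$\Phi(A'p)\ge\Phi(p)$ for every nonzero $p\ge0$.
\end{lemma}

\begin{pf}
Write $\hat p=A'p$, so that $\hat p_i$ is the average of $p$ over $N_i^{\rm out}$.
Rescaling $p$ adds the same constant to both sides, so we may assume that $\Phi(p)$ is
attained at $q=1$. The set $S=\{i:p_i\ge\varepsilon\}$ is then nonempty, and
$\Phi(p)=\sum_{i\in S}\psi(p_i)$.

Decreasing $\ln q$ by a small $s>0$ costs $Ks$. It gains $s$ at every node with
$\varepsilon\le p_i<1$ and loses nothing at the others. Maximality therefore gives
\begin{equation}\label{eq:sparse}
|\{i\in S:p_i<1\}|\le K.
\end{equation}
Let $a$ be the number of nodes outside $S$ that have an edge into $S$.

\emph{Case 1: $a\ge2K$.} These $a$ nodes and all nodes of $S$ have
$\hat p_i\ge\varepsilon/n$. The admissible choice $q=\varepsilon/n$ gives
\[
\Phi(\hat p)\ge-K(\Lambda+\ln n)+(|S|+a)\Lambda\ge|S|\Lambda\ge\Phi(p).
\]

\emph{Case 2: $a<2K=k/16$.} For $i\in S$, let $o_i$ be the number of edges from $i$ to
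the complement of $S$. By balance, $e=\sum_{i\in S}o_i$ is also the number of edges
entering $S$. For $i\in S$ put
\[
\xi_i=\min\{p_i,1\},\qquad\gamma_i=\min\{\ln(1/\xi_i),\ln n\},
\]
and let $\gamma=\sum_{i\in S}\gamma_i$ and $D=\sum_{i\in S}(1-\xi_i)$. We have
$D\le\gamma$ since $\ln n\ge1$, and $D\le K$ by \eqref{eq:sparse}. We will use
$q=1-D/k\in[31/32,1]$, for which
\begin{equation}\label{eq:level}
K\ln q\ge-2KD/k\ge-\gamma/2.
\end{equation}
Every $i\in S$ satisfies
\begin{equation}\label{eq:restore}
\hat p_i\ge1-\frac{D+o_i}{d_i}\ge q-\frac{o_i}k\ge q\Big(1-\frac{2o_i}k\Big).
\end{equation}
Since $e\le a|S|$, some $i\in S$ has $o_i\le a$, and hence
$\hat p_i\ge q/2\ge\varepsilon q$. So $q$ is admissible for $\hat p$.

We claim that for all $i\in S$,
\begin{equation}\label{eq:node}
\psi(\hat p_i/q)-\psi(p_i)\ge\gamma_i-\frac{8o_i}k\ln n.
\end{equation}
If $o_i\le k/4$, then \eqref{eq:restore} gives $\psi(\hat p_i/q)\ge\Lambda-4o_i/k$, while
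$\psi(p_i)\le\Lambda-\gamma_i$. If $o_i>k/4$, then $\hat p_i/q\ge p_i/n$, so the left
side is at least $-\ln n\ge\gamma_i-2\ln n$. This proves \eqref{eq:node} in both cases.

Write $e=e^++e^-$, where $e^-$ counts the entering edges whose head $i$ has $p_i<1/n$.
Such heads have $\gamma_i=\ln n$, so there are at most $\gamma/\ln n$ of them. Each
receives at most $a$ entering edges, and therefore
\begin{equation}\label{eq:weak}
\frac{8e^-}k\ln n\le\frac{8a}k\gamma\le\frac\gamma2.
\end{equation}
The other $e^+$ edges have at least $e^+/n$ distinct tails $j\notin S$. Each of these has
$\hat p_j\ge n^{-2}$, and so $\psi(\hat p_j/q)\ge\Lambda-2\ln n=(8n/k)\ln n$. Combining
this with \eqref{eq:level}, \eqref{eq:node} and \eqref{eq:weak}, we obtain
\[
\Phi(\hat p)-\Phi(p)\ge
-\frac\gamma2+\Big(\gamma-\frac{8(e^++e^-)}k\ln n\Big)+\frac{8e^+}k\ln n\ge0.
\]
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:balanced}]
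Fix $i$ and $t$, and let $p=A'(0)\cdots A'(t)e_i$. The entries of $p$ sum to
$[A(t:0)\1]_i$. The choice $q=1/\varepsilon$ shows that $\Phi(e_i)\ge K\Lambda$. By
Lemma~\ref{lem:potential},
\[
K\Lambda\le\Phi(p)\le K\big(\Lambda+\ln\max_jp_j\big)+n\Lambda.
\]
Hence $\max_jp_j\ge e^{-n\Lambda/K}$, and $n\Lambda/K\le320(n/k)^2\ln n$.
\end{pf}

For general directed graphs, a refinement of the usual reachability argument is enough.

\begin{lemma}\label{lem:general}
The bounds of Theorem~\ref{thm:general}(a) hold.
\end{lemma}

\begin{pf}
For a probability vector $p$ and $0\le h<n$, let $\mu_h(p)$ be the sum of its $n-h$
smallest entries. This is nonincreasing in $h$, and $\mu_0(p)=1$.

Suppose that the law of the walk changes from $p$ to $\hat p$ during one window. Let $S$
index the $n-h$ smallest entries of $\hat p$, and let $S^+$ consist of $S$ and its
in-neighbors in the window graph. If $N_j^{\rm out}(t)$ meets $S$, the walk moves from $j$
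into $S$ with probability at least $1/(h+1)$. Otherwise $d_j(t)\le h$, and it stays at $j$
with at least that probability. From any node of $S^+$, the walk can therefore wait for an
edge into $S$, take it and remain in $S$. It follows that
\begin{equation}\label{eq:window}
\mu_h(\hat p)\ge(h+1)^{-B}\mu_{h^+}(p),\qquad h^+=n-|S^+|.
\end{equation}
Each node of the window graph has at least $k$ incoming and $k$ outgoing edges. Moreover,
if $h^+>0$, then deleting $S^+\setminus S$ destroys strong connectivity. Consequently,
\begin{equation}\label{eq:growth}
h^+\le n-k-1,\qquad h^+\le\max\{0,h-\kappa\},\qquad h^+=0\ \text{ if }h\le k.
\end{equation}

We claim that after $n$ or more complete windows, from any initial law, the law $p$ of the
walk satisfies
\begin{equation}\label{eq:mu}
\mu_h(p)\ge(n\,\Pi(h))^{-B}\qquad(0\le h<n).
\end{equation}
For $h\le k$ this follows from the last window alone. For $h>k$, put
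$r=\lfloor(h-k)/\kappa\rfloor$ and apply \eqref{eq:window} backwards through $r+2\le n$
windows, with the indices $h-l\kappa$ for $l=0,\dots,r+1$. The final index is below $k$.
We have $h+1\le n$, and $h-l\kappa+1\le k+(r+1-l)\kappa$ for $l\ge1$. Multiplying these
bounds proves \eqref{eq:mu}.

To bound $\delta$, insert $n+1$ windows of complete graphs before time $0$. They satisfy
our assumptions and preserve the law $\1/n$. By \eqref{eq:window}--\eqref{eq:mu}, at the
start of every original window the smallest entry of $y(t)/n$ is at least
$n^{-B}(nP_1)^{-B}$. Within a window an entry shrinks by a factor of at most $n^B$. Thus
$1/\delta\le(n^3P_1)^B$.

To bound $\lambda$, take two laws at the start of a window and let
$h=\lfloor(n-k)/2\rfloor$. After $n$ windows, each law gives probability at least
$\beta_0=(nP_2)^{-B}/n$ to every node in some set of size $h+1$. If the two sets are
disjoint, their union has more than $n-k$ nodes, so every node has an in-neighbor in this
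union in the next window graph. After that window, the two sets on which the respective
laws are at least $\beta_0n^{-B}$ cover all the nodes. If they are still disjoint, the
following window contains an edge between them. In every case, after $n+2$ windows some
node has probability at least $\beta=(n^4P_2)^{-B}$ under both laws.

So any two columns of a product over $n+2$ consecutive windows overlap by at least
$\beta$. Such a product contracts the $\ell_1$ norm of zero-sum vectors by the factor
$1-\beta$. The vector $\phi(t)=y(t+1)/n$ is a convex combination of the columns of
$A(t:s)$. With $T=(n+2)B$, it follows that
\[
|[A(t:s)]_{ij}-\phi_i(t)|\le(1-\beta)^{(t-s)/T-2}\le4(1-\beta/T)^{t-s}.
\]
Hence $1/(1-\lambda)\le T/\beta\le(n^7P_2)^B$.
\end{pf}

\section{Conveyor Sequences}\label{sec:conveyor}

Our examples contain a queue of nodes, the \emph{conveyor}, which advances once per window.
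The walk can reach the far end only by staying on the conveyor for many steps. The nodes at
the far end serve as hubs and give the graph its small diameter. However, they return to
the start of the queue immediately afterwards, so the walk gains nothing by jumping to one
of them.

We first isolate the property that makes such sequences slow. Let $1\le M\le n^{nB}$. A
\emph{barrier of height $M$} is a family of functions $v_t:\{1,\dots,n\}\to[0,M]$, whose
values we call heights, with the following properties.
\begin{enumerate}
\item[(i)] For all $j$ and $t$, the average of $v_{t+1}$ over $N_j^{\rm out}(t)$ is at
most $v_t(j)+1$.
\item[(ii)] If $t$ is the last time of a window, every $N_j^{\rm out}(t)$ contains a node
$i$ with $v_{t+1}(i)\le1$.
\item[(iii)] There are nodes $u$ and $o$ with $v_t(u)=0$ and $v_t(o)=M$ for all $t$.
\end{enumerate}
The barrier is \emph{two-sided} if the nodes split into two fixed sides, each containing a
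node whose height is always $0$, such that every edge of $G(t)$ between the sides starts
at a node $j$ with $v_t(j)=M$. Note that (i) holds automatically at nodes of height $M$.

\begin{lemma}\label{lem:barrier}
Suppose a $B$-strongly-connected sequence has a barrier of height $M$, and let
$0<\Gamma\le Mn^{-9B}$. Then $1/\delta\ge\Gamma$ and the sequence is $\Gamma$-slow. If the
barrier is two-sided, then also $1/(1-\lambda)\ge\Gamma$.
\end{lemma}

\begin{pf}
Put $\tau=n^3B^2$ and $\eta=2\tau/M$. Since $16n^5B^2\le n^{9B}$, we have
$\Gamma\le1/(8n^2\eta)$.

By (i) and Markov's inequality, a walk of height at most $1$ at time $s$ is at $o$ at time
$t\ge s$ with probability at most $(t-s+1)/M$. By (ii), the probability that $\tau$
consecutive steps never bring the walk to height at most $1$ is no more than
$(1-1/n)^{\tau/B}\le e^{-n^2B}\le1/M$. Conditioning on the first such visit during the
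last $\tau$ steps gives
\begin{equation}\label{eq:eta}
\Pr(X_t=o\mid X_s=j)\le\eta\qquad\text{if }t-s\ge\tau\text{ or }j=u.
\end{equation}
(For $j=u$ and $t-s<\tau$, the first observation applies directly.) In particular,
$y_o(t)\le n\eta$ for $t\ge\tau$, and so $1/\delta\ge\Gamma$.

Next, take $d=1$, $f_o(z)=-z$, $f_u(z)=2|z|$, and $f_i=0$ for all other $i$, with all
initial values zero. Then $L=3$, $z^*=0$ and $F(z)-F(z^*)\ge|z|$. We have $w_o(1)=0$. For
$1\le t\le\Gamma$, unrolling the iteration and using \eqref{eq:eta} gives
\[
w_o(t+1)=\sum_{s=1}^t\alpha(s)\big([A(t:s)]_{oo}-g_u(s)[A(t:s)]_{ou}\big)
\ge\frac{\alpha(t)}n-4\eta\sqrt t\ge\frac{\alpha(t)}{2n}.
\]
Thus $z_o(s)\ge0$ for $1\le s\le\Gamma$, and $z_o(s)\ge\alpha(s)/(2n^2\eta)$ for
$\tau\le s\le\Gamma$. If $(nB)^6\le t\le\Gamma$, then $t\ge\tau^2$, and
\[
\widetilde z_o(t)\ge\frac1{2\sqrt t}\cdot\frac{\ln(t/\tau)}{2n^2\eta}
\ge\frac{\ln t}{8n^2\eta\sqrt t}\ge\Gamma\frac{\ln t}{\sqrt t}.
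\]

Finally, suppose that the barrier is two-sided. We may assume $\Gamma>1$, so that
$M\ge16$. Let $T=\lfloor M/4\rfloor$. By (i), $v_t(X_t)-t$ is a supermartingale. By
optional stopping, a walk started at height $0$ reaches height $M$ by time $T$ with
probability at most $1/4$. Otherwise it remains on its own side. Two columns of $A(T-1:0)$
are therefore at $\ell_1$ distance at least $1$, and \eqref{eq:lambda} gives
$8n\lambda^{T-1}\ge1$. Hence
\[
1-\lambda\le\frac{\ln(8n)}{T-1}\le\frac{8\ln(8n)}M\le\frac1\Gamma.
\]
\end{pf}

The cut conditions will be checked with the next lemma. Its statement about edge cuts is a
classical fact \cite{J}, and we include the short proof.

\begin{lemma}\label{lem:cuts}
Suppose each node of a directed graph has at least $k$ incoming and $k$ outgoing edges.
Suppose also that whenever $i\ne j$ and $(i,j)$ is not an edge, there are at least
$\kappa\ge1$ two-step paths from $i$ to $j$. Then the graph has diameter at most two and
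satisfies both conditions in the definition of $\G(n,B,k,\kappa)$.
\end{lemma}

\begin{pf}
Only the condition on edge cuts needs an argument. Let $(S,T)$ be a partition of the nodes
into nonempty sets. If $|S|\le k$, at least $|S|(k+1-|S|)\ge k$ edges go from $S$ to $T$.
The case $|T|\le k$ is symmetric. Now let both sets be larger than $k$. If every node of
$S$ has an edge to $T$, we are done. If some node of $S$ has none, its two-step paths show
that every node of $T$ receives an edge from $S$.
\end{pf}

\subsection{General directed graphs}

Here the required incoming edges are supplied by a group of nodes that the walk rarely
visits.

\begin{lemma}\label{lem:conveyor}
Let $\nu\in\{1,2\}$ and suppose $P_\nu>n^5$. Then $\G(n,B,k,\kappa)$ contains a sequence
of diameter two with a barrier of height at least $(P_\nu/n^5)^B$. For $\nu=2$ the barrier
is two-sided.
\end{lemma}

\begin{pf}
Put
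\[
c=\max\{\kappa,\lceil k/\nu\rceil\},\qquad
R=\Big\lfloor\frac{(n-1)/\nu-k-c}{\kappa}\Big\rfloor.
\]
We have $c=k$ for $\nu=1$ and $c\le\kappa+(k-1)/2$ for $\nu=2$. In both cases
$k+(R+2)\kappa>(n-k)/\nu$. Thus $P_\nu$ has at most $R+2$ factors, each at most $n$, and
our hypothesis forces $R\ge4$.

\emph{Nodes.} Form $\nu$ disjoint copies of the following structure. A copy has a fixed
\emph{base} of $k$ nodes and a queue of $R\kappa+c$ nodes. The first $R\kappa$ positions
of the queue form layers $1,\dots,R$, each of size $\kappa$. The nodes in the last $c$
positions are called \emph{deep}, and the last $\kappa$ of these are the \emph{hubs}. At
least one node lies outside the copies, and all such nodes are permanently deep. After
each window, the hubs move to layer $1$ and the rest of the queue advances by $\kappa$
positions.

\emph{Edges.} At every step, each node of layer $r$ has edges to the whole base and to all
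layers below $r$ in its copy. At the last step of each window we add
\begin{itemize}
\item all edges within each base,
\item edges from each non-deep node to all hubs of its copy, and
\item edges from each deep node to all other nodes.
\end{itemize}
At that step every node has at least $k$ outgoing edges. It also has at least $k$ incoming
edges, since there are at least $\nu c+1\ge k+1$ deep nodes. The hubs provide the two-step
paths, so Lemma~\ref{lem:cuts} applies.

\emph{Barrier.} Let $\rho_r=1$ for $r\le3$ and $\rho_r=k+(r-3)\kappa\ge2$ for $r\ge4$. Put
$b_1=1$, $b_{r+1}=b_r\rho_r^B$ and $M=b_{R+1}\le n^{nB}$. The product
$\rho_4\cdots\rho_R$ omits at most five factors of $P_\nu$, so $M\ge(P_\nu/n^5)^B$. At
time $qB+s$, with $0\le s<B$, give height $0$ to the bases, $b_r\rho_r^s$ to layer $r$,
and $M$ to the deep nodes.

From a base or from a layer $r\le3$, all possible next heights are at most $1$. Now
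consider a node of layer $r\ge4$ with current height $v\ge b_r$. Its own next height is
$\rho_rv$. A node of layer $l$, where $4\le l<r$, has next height at most $b_{l+1}$, and
these nodes contribute at most
\[
\kappa\sum_{l=4}^{r-1}b_{l+1}\le2\kappa b_r\le2\kappa v.
\]
All its other out-neighbors have next height at most $1$. The out-neighborhood has at
least $k+(r-1)\kappa=\rho_r+2\kappa$ elements, so the average is at most $v+1$. This
proves (i).

Property (ii) holds because the hubs have next height $1$. For (iii), take a base node and
a permanently deep node. When $\nu=2$, let the first copy be one side and all remaining
nodes the other. Only deep nodes have edges between the sides.
\end{pf}

\subsection{Balanced graphs}

In a balanced graph, the edges that carry the walk off the conveyor must be compensated by
edges in the opposite direction, and a hub can return only about $n$ of them. We therefore
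divide the conveyor into stages and pass one circulation through all of the stages in
series. When $k\ge\sqrt{n\kappa}$, there is room for about $n/k$ stages of about $n/k$
layers each.

\begin{lemma}\label{lem:balconveyor}
Suppose $Q\ge30000$. Then $\G(n,1,k,\kappa)$ contains a sequence of balanced graphs of
diameter two with a two-sided barrier of height at least $n^{Q/10^4}$.
\end{lemma}

\begin{pf}
Put
\[
m=\max\{k,\lceil\sqrt{n\kappa}\,\rceil\},\qquad
\sigma=\Big\lfloor\frac n{20m}\Big\rfloor,\qquad R=\sigma^2.
\]
Since $n/m\ge\sqrt Q/2>80$, we have $\sigma\ge4$. Hence $\sigma\ge n/(25m)$ and
$R\ge Q/2500$.

\emph{Nodes.} Form two halves of $\lfloor n/2\rfloor$ nodes each. A half contains fixed
sets $C_0,\dots,C_\sigma$, where $|C_0|=|C_\sigma|=3\sigma m$ and the others have size
$m$. It also contains layers $1,\dots,R+1$ of $3\kappa$ nodes each. This uses at most
$7\sigma m+6\kappa\sigma^2\le0.365n$ nodes. The unused nodes of the half, together with
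$C_0$, form its \emph{base}.

For $1\le s\le\sigma$, \emph{stage $s$} consists of the layers
$(s-1)\sigma+1,\dots,s\sigma$. The nodes of layer $R+1$ are the hubs. They are divided
into \emph{return}, \emph{inner} and \emph{outer} hubs, $\kappa$ of each type. After every
step, each layer $r\le R$ becomes layer $r+1$, and the hubs become layer $1$.

\emph{Edges.} The graph is the union of the following disjoint families.
\begin{enumerate}
\item In each half there are edges from $C_s$ to stage $s$ and from stage $s$ to
$C_{s-1}$, for $1\le s\le\sigma$. At the sets $C_1,\dots,C_{\sigma-1}$ we use all such
edges. At $C_0$ and at $C_\sigma$, we split the set into $3\sigma$ blocks of size $m$ and
the adjacent stage into $3\sigma$ groups of size $\kappa$, and use all such edges between
the $l$th block and the $l$th group. We also include all edges from $C_0$ to the return
hubs and from the return hubs to $C_\sigma$.
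\item In each half, all edges within the base and within each of $C_1,\dots,C_\sigma$.
\item Edges in both directions between each inner hub and every other node of its half,
except the outer hubs.
\item Edges to each outer hub from every node of its half that is not an outer hub, and
edges from each outer hub to every node of the other half.
\item If $n$ is odd, edges in both directions between the remaining node and all hubs and
all nodes of both sets $C_\sigma$.
\end{enumerate}
In the first family, the in-degree and the out-degree are both $m$ in the stages,
$3\kappa\sigma$ in $C_1,\dots,C_{\sigma-1}$, $\kappa$ in $C_0$ and $C_\sigma$, and
$3\sigma m$ at the return hubs. In the fourth family they are both $\lfloor n/2\rfloor$ at
the outer hubs and $\kappa$ at the other nodes of the halves. The remaining families are
symmetric. So the graph is balanced, and all degrees are at least $m\ge k$.

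A node of a half that is not an outer hub has edges to its own outer hubs, and reaches the
other half through each of them. It reaches the rest of its own half either directly or
through each inner hub. An outer hub has edges to the other half, and reaches its own half
through each outer hub there. The remaining node, if there is one, is linked in both
directions to every other node, either directly or through the inner hubs. Hence
Lemma~\ref{lem:cuts} applies.

\emph{Barrier.} Let $\rho=m/2$, so that $\rho\ge n^{1/4}\ge2$, and let $M=\rho^R$. Then
$n^{Q/10^4}\le M\le n^n$. Give height $0$ to the bases, $\rho^{r-1}$ to layer $r$, and
$\rho^{s\sigma}/2$ to $C_s$ for $1\le s<\sigma$. Give height $M$ to the sets $C_\sigma$
and to the remaining node. Every hub has height $M$ and next height $1$.

From a base, all next heights are at most $1$. A node of stage $s$ with height $v$ has
next height $mv/2$. It has $m$ out-neighbors in $C_{s-1}$, each of height at most $v/2$,
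and its other out-neighbors are hubs. So (i) holds at these nodes.

Now consider a node of $C_s$, where $1\le s<\sigma$, with height $v=\rho^{s\sigma}/2$.
Apart from hubs and nodes of $C_s$, its out-neighbors are the $3\kappa\sigma$ nodes of
stage $s$. Their next heights sum to
\[
3\kappa\sum_{r=(s-1)\sigma+1}^{s\sigma}\rho^r
\le6\kappa\rho^{s\sigma}=12\kappa v\le3\kappa\sigma v.
\]
This completes the proof of (i).

Every out-neighborhood contains a hub, which gives (ii). For (iii), take a base node and a
node of $C_\sigma$. The halves are the two sides, with the remaining node added to either
one. Every edge between the sides starts at height $M$.
\end{pf}

\section{Convergence Results for the Subgradient-Push Method}\label{sec:optim}

We now show that $\delta$ alone controls the method. We use a weighted variance as a
comparison function, an idea taken from Touri and Nedi\'c \cite{TN}; related weighted
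analyses of push-type methods appear in \cite{LL,NNN}. Define
\[
\bar\bx(t)=\frac1n\sum_i\bx_i(t),\qquad
\bu_i(t)=\frac{\bx_i(t)}{y_i(t)},\qquad
r(t)=\max_i\|\bz_i(t+1)-\bar\bx(t)\|,
\]
\[
V(t)=\sum_iy_i(t)\|\bu_i(t)-\bar\bx(t)\|^2,\qquad
D(t)=\sum_{i,j}A_{ij}(t)y_j(t)\|\bu_j(t)-\bz_i(t+1)\|^2.
\]
The point $\bar\bx(t)$ is the mean of the $\bu_i(t)$ with weights $y_i(t)$. It is also the
mean of the $\bz_i(t+1)$ with weights $y_i(t+1)$. For a window $W$, write
$D_W=\sum_{t\in W}D(t)$ and $\alpha_W=\sum_{t\in W}\alpha(t+1)$.

\begin{lemma}\label{lem:variance}
For a $B$-strongly-connected sequence, the following statements hold.
\begin{enumerate}
\item[(a)] $V(t+1)\le V(t)-D(t)+2\alpha(t+1)Lr(t)+\alpha(t+1)^2L^2/\delta$ for all
$t\ge0$.
\item[(b)] If $t$ lies in the window $W$, then
$r(t)\le(n^3BD_W/\delta)^{1/2}+\alpha_WL/\delta$.
\item[(c)] If $B=1$, then $1/(1-\lambda)\le4n^4\ln(n/\delta)/\delta$.
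\end{enumerate}
\end{lemma}

\begin{pf}
(a) The point $\bz_i(t+1)$ is the mean of the $\bu_j(t)$ with weights $A_{ij}(t)y_j(t)$.
Decomposing the variance for each $i$ and summing gives
\[
\sum_iy_i(t+1)\|\bz_i(t+1)-\bar\bx(t)\|^2=V(t)-D(t).
\]
Replacing the center $\bar\bx(t+1)$ by $\bar\bx(t)$ can only increase $V(t+1)$. Now
substitute $\bu_i(t+1)=\bz_i(t+1)-\alpha(t+1)\bg_i(t+1)/y_i(t+1)$ and expand the squares.

(b) For each $s\in W$, draw a segment from $\bu_j(s)$ to $\bz_i(s+1)$ whenever
$j\in N_i^{\rm in}(s)$. There are at most $n^2B$ of these segments, and each has weight at
least $\delta/n$ in $D_W$. By the Cauchy--Schwarz inequality, their total length is at
most $(n^3BD_W/\delta)^{1/2}$. Also draw the segments from $\bz_i(s+1)$ to $\bu_i(s+1)$,
whose total length is at most $\alpha_WL/\delta$. Since the window graph is strongly
connected, the union of all these segments is connected. Its convex hull contains
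$\bar\bx(t)$, and the claim follows.

(c) Keep the weights $y(t)$, but run the scalar iteration without subgradients from
$x(s)=e_j$. The preceding arguments give $V(t+1)\le V(t)-D(t)$ and
$V(t)\le n^4D(t)/\delta$ for $t\ge s$. Also $V(s)\le1/\delta$. Therefore
\[
\Big|[A(t:s)]_{ij}-\frac{y_i(t+1)}n\Big|\le\sqrt{nV(t+1)}
\le\sqrt{n/\delta}\;e^{-\delta(t-s)/(2n^4)}.
\]
The left side is at most $1$, so the inequality remains true when its right side is raised
to the power $\theta=1/\ln(n/\delta)\le1$. This gives \eqref{eq:lambda} with
$\lambda=e^{-\theta\delta/(2n^4)}$, for which $1-\lambda\ge\theta\delta/(4n^4)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:rate}]
Let $T$ be the smallest multiple of $B$ with $T\ge t$, and put
\[
a=\sum_{s=1}^T\alpha(s)^2\le1+\ln(t+B),\qquad
Y=\sum_{s=0}^{T-1}\alpha(s+1)r(s),\qquad
\Delta=\sum_{s=0}^{T-1}D(s).
\]
Lemma~\ref{lem:variance}(a) gives $\Delta\le V(0)+2LY+L^2a/\delta$. Summing over the
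windows before time $T$, we have $\sum_W\alpha_W^2\le Ba$. Hence
Lemma~\ref{lem:variance}(b) and the Cauchy--Schwarz inequality give
\[
LY\le\Big(\frac{n^3B^2L^2a}\delta\,\Delta\Big)^{1/2}+\frac{BL^2a}\delta
\le\frac\Delta4+(n^3B^2+B)\frac{L^2a}\delta.
\]
Substituting the bound on $\Delta$ and rearranging, we obtain
\begin{equation}\label{eq:Y}
LY\le\frac{V(0)}2+\frac{3n^3B^2L^2a}\delta.
\end{equation}

Lemma 8 of \cite{NO}, applied at $\bz^*$, implies that for every $s\ge0$ and with
$\alpha=\alpha(s+1)$,
\[
\|\bar\bx(s+1)-\bz^*\|^2\le\|\bar\bx(s)-\bz^*\|^2
-\frac{2\alpha}n\big(F(\bar\bx(s))-F(\bz^*)\big)
+\frac{4\alpha L}nr(s)+\frac{\alpha^2L^2}{n^2}.
\]
Moreover, $F(\bz_i(s+1))\le F(\bar\bx(s))+Lr(s)$. Summing over $0\le s<t$ yields
\[
\sum_{s=1}^t\alpha(s)\big(F(\bz_i(s))-F(\bz^*)\big)
\le\frac n2\|\bar\bx(0)-\bz^*\|^2+3LY+\frac{L^2a}{2n}.
\]
We have $n\|\bar\bx(0)-\bz^*\|^2+V(0)=\sum_j\|\bx_j(0)-\bz^*\|^2$. By \eqref{eq:Y}, the
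right side is therefore at most $2\sum_j\|\bx_j(0)-\bz^*\|^2+10n^3B^2L^2a/\delta$. The
theorem follows from the convexity of $F$ and $\sum_{s=1}^t\alpha(s)\ge\sqrt t$.
\end{pf}

It remains to assemble the other two theorems.

\begin{pf}[Proof of Theorem~\ref{thm:general}]
Part (a) is Lemma~\ref{lem:general}. For parts (b) and (c), take $\nu=1$ and $\nu=2$
respectively. If $P_\nu>n^5$, apply Lemma~\ref{lem:barrier} to the sequence of
Lemma~\ref{lem:conveyor}. Otherwise $(P_\nu/n^{14})^B<1$, and the claims hold trivially
for the sequence of complete graphs.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:balanced}]
The product $P_1$ has at most $n/\kappa$ factors, so Lemma~\ref{lem:general} gives
$1/\delta\le n^{4n/\kappa}$. Together with Lemma~\ref{lem:balanced}, this shows that
$1/\delta\le n^{320Q}$. Since $Q\ge1$ and $n\ge3$, Lemma~\ref{lem:variance}(c) gives
\[
\frac1{1-\lambda}\le4n^4\,(321Q\ln n)\,n^{320Q}\le n^{340Q}.
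\]
This proves (a). For (b), apply Lemma~\ref{lem:barrier} to the sequence of
Lemma~\ref{lem:balconveyor} if $Q\ge30000$. Otherwise $\Gamma<1$, and complete graphs
suffice.
\end{pf}

\section{Conclusions}\label{sec:concl}

We have determined, up to a factor $n^{O(B)}$, the worst imbalance of influence, the worst
consensus speed and the best uniform rate constant of the subgradient-push for given lower
bounds on edge and vertex cuts. Requiring diameter two changes none of them. For graphs
that are balanced and satisfy the cut conditions at every step, we have determined the
order of the exponent, which is $\min\{n/\kappa,\,n^2/k^2\}$.

Several questions remain. We do not know the sharp constant in the exponent of
Theorem~\ref{thm:balanced}. That theorem also leaves open the case of balanced graphs
whose cuts are large only over windows. Finally, our conveyors use the fact that a node of
large out-degree keeps very little of its weight. It would be interesting to know how much
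diameters and cuts can guarantee when nodes are allowed to keep more.

\end{document}
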